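# Linear Equations and Side Constraints That Admit Bitran–Hax Variable Fixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bitran–Hax method for the continuous quadratic knapsack problem identifies an active bound from the relaxed minimizer, with no further use of the objective. We ask which other constraints allow this for all bounds and all separable strictly convex quadratic objectives. Up to shifts, scalings, and duplicate or constant variables, the answers are as follows. A system of linear equations allows it iff each of its blocks equates the totals of disjoint groups of variables; equivalently, its matroid avoids three minors. A polytope whose affine hull is indecomposable allows it iff it is obtained by equating the totals of generalized polymatroids. In particular, a polytope spanning a knapsack hyperplane with nonzero coefficients allows it iff it is a scaled submodular base polytope. We give a finite variable fixing algorithm for all these sets.

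**Key Words.** Quadratic programming, separable programming, variable fixing, generalized polymatroids, excluded minors.

## 1 Introduction

Consider the *separable quadratic program*

$$\text{P:}\qquad \min\ f(x):=\tfrac12x^TDx-a^Tx\quad\text{s.t.}\quad x\in C,\quad l\le x\le u, \tag{1}$$

where $D=\operatorname{diag}(d)$, $d>0$, the bounds $l,u\in\mathbb R^n$ are finite, and $C$ is a polyhedron. The feasible set $F$ is assumed nonempty, and $x^*$ denotes the solution. For $C=\{x:b^Tx=r\}$ this is the continuous quadratic knapsack problem.

The variable fixing methods for that problem (Refs. 1–4, surveyed in Ref. 5) first minimize $f$ over $C$. They then compare the weighted sums $\nabla$ and $\Delta$ of the lower and upper bound violations. If $\nabla\ge\Delta$, all violated lower bounds are active at $x^*$; if $\nabla\le\Delta$, all violated upper bounds are. Kiwiel (Ref. 4) gave a symmetric version with a complete convergence proof. The test consults neither the objective nor the satisfied bounds. It is natural to ask which sets $C$ admit a test of this kind. We call them *fixable* (cf. Definition 2.1).

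Sufficient conditions are known: the decomposition algorithm of Fujishige and Groenevelt (Refs. 6–7) shows that base polytopes of submodular functions are fixable. We know of no earlier necessary conditions. The closest work is Ref. 8, which characterizes base polyhedra by the existence of least majorized elements and by an optimality condition based on pairwise exchanges. Fixability is a different property, and it holds for sets that are not base polytopes.

Our first contribution is a fixing rule for *balanced* constraints, which require $p$ disjoint groups of variables to have equal totals, with each group confined to a box or a generalized polymatroid. The rule fixes the lower violations of the groups with the largest $\nabla-\Delta$, and the upper violations of those with the smallest (Theorem 4.1).

Second, we show that no other equations work. Up to trivial transformations, $\{x:Ax=r\}$ is fixable iff its blocks are balanced (Theorem 5.1). This amounts to excluding three minors from the matroid of $A$ (Corollary 5.1).

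Third, we prove the analogous result for polytopes whose affine hull is indecomposable (Theorem 6.1). For polytopes spanning a knapsack hyperplane, it gives a converse of the Fujishige–Groenevelt result (Corollary 6.1). We do not classify polytopes whose inequalities link different blocks of the affine hull.

Section 2 describes fixability geometrically. The algorithm is stated in Section 3 and analyzed in Section 4. Sections 5 and 6 treat equations and polytopes, respectively. Section 7 discusses special cases, extensions, and what survives for arbitrary equations.

## 2 Basic Properties of the Problem

Let $N:=\{1,\dots,n\}$ and $x(S):=\sum_{i\in S}x_i$. Let $e_i$ be the $i$th unit vector and $1_S$ the indicator vector of $S$. Denote by $V$ the subspace parallel to $\operatorname{aff}C$, and by $V_X$ its projection on the coordinates $X\subset N$. We call $V$ and $\operatorname{aff}C$ *indecomposable* if $V\ne V_X\times V_{N\setminus X}$ whenever $\emptyset\ne X\ne N$. The *relaxed minimizer* of P minimizes $f$ over $\operatorname{aff}C$.

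**Definition 2.1.** Let $\hat x\in\operatorname{aff}C\setminus F$. A linear inequality is *safe* if it is valid on $F$, is violated by $\hat x$, and is active at $x^*$ for every objective in (1) whose relaxed minimizer is $\hat x$. The set $C$ is *fixable* if a safe inequality exists for all $l,u$ with $F\ne\emptyset$ and all $\hat x\in\operatorname{aff}C\setminus F$.

Let $\operatorname{box}(\hat x,x)$ be the box with opposite corners $\hat x$ and $x$. A point $x\in F$ is *minimal* for $\hat x$ if $F\cap\operatorname{box}(\hat x,x)=\{x\}$. The following lemma is a variant of standard facts on efficient points (cf. Ref. 9).

**Lemma 2.1.**

(a) If $\hat x$ minimizes $f$ over an affine set $E\supset F$, then $x^*$ is minimal for $\hat x$.

(b) Every point minimal for $\hat x$ is a limit of minimizers over $F$ of functions $\sum_id_i(x_i-\hat x_i)^2$ with $d>0$.

(c) A valid inequality violated by $\hat x\in\operatorname{aff}C$ is safe iff it is active at all minimal points. If a safe inequality exists, then every system of inequalities describing $F$ within $\operatorname{aff}C$ contains one.

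**Proof.** (a) On $E$ we have $f(x)=f(\hat x)+\frac12\sum_id_i(x_i-\hat x_i)^2$.

(b) We may assume that $\hat x=0$ and that the minimal point is $x\ge0$. Let $J:=\{i:x_i=0\}$ and $F_0:=\{z\in F:z_J=0\}$. The tangent cone of $F_0$ at $x$ is polyhedral and contains no nonzero $v\le0$. Separating it from the convex hull of $\{-e_i:i\notin J\}$ gives weights $w_i>0$ such that $x$ minimizes $\sum_{i\notin J}w_iz_i$ over $F_0$. With $d_i:=w_i/x_i$, the point $x$ is therefore the unique minimizer of $\varphi(z):=\sum_{i\notin J}d_iz_i^2$ over $F_0$.

The minimizer of $\varphi(z)+\kappa\|z_J\|^2$ over $F$ has value at most $\varphi(x)$. Hence its cluster points as $\kappa\to\infty$ lie in $F_0$ and equal $x$.

(c) The first claim follows from (a) and (b). By linear programming duality, a safe inequality is, on $\operatorname{aff}C$, a nonnegative combination of the given inequalities. Those with positive multipliers are active at all minimal points, and $\hat x$ violates one of them. □

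**Remark 2.1.** Knowing the objective does not help a rule that ignores the satisfied bounds. Indeed, let $x$ be minimal, and replace $[l,u]$ by $[l,u]\cap\operatorname{box}(\hat x,x)$. The violated bounds do not change, and $x$ becomes the only feasible point. So any violated constraint that such a rule declares active must be safe.

Two variables are *twins* if each is a nonconstant affine function of the other on $C$. Two sets are *equivalent* if they are related by the following operations:

- permuting or shifting variables, or multiplying them by nonzero constants;
- adding or dropping constant variables or twins.

These operations preserve minimal points, and bounds on twins can be merged, so they preserve fixability. By Lemma 2.1(c), a product is fixable iff its factors are.

A *base polytope* on a finite set $K$ has the form

$$\{x\in\mathbb R^K:\ x(K)=h(K),\ x(T)\le h(T)\ \ \forall T\subset K\},$$

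where $h$ is submodular and $h(\emptyset)=0$. A polytope $Q\subset\mathbb R^G$ is a *g-polymatroid* (generalized polymatroid) if

$$\hat Q:=\{(x,x_0):x\in Q,\ x_0=-x(G)\}\subset\mathbb R^{G\cup\{0\}}$$

is a base polytope. We use the following known facts (Refs. 10–11).

- **(F1)** In a base polytope, $h(T)$ is the maximum of $x(T)$. At any of its points, the *tight* sets, those with $x(T)=h(T)$, are closed under union and intersection.
- **(F2)** Boxes are g-polymatroids. So are nonempty faces of g-polymatroids, and their nonempty intersections with boxes.
- **(F3)** A nonempty polytope is a base polytope iff each of its edges is parallel to some $e_i-e_{i'}$ (Tomizawa's theorem).

**Definition 2.2.** For a partition of $N$ into nonempty *groups* $G_1,\dots,G_p$, $p\ge1$, consider

$$\{x:\ x(G_1)=\dots=x(G_p),\quad x_{G_j}\in Q_j,\ j=1,\dots,p\}. \tag{2}$$

This set is a *balanced subspace* if each $Q_j=\mathbb R^{G_j}$. It is a *balanced polytope* if it is nonempty and each $Q_j$ is a g-polymatroid. We write $y$ for the common total.

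A base polytope is equivalent to a balanced polytope with $p=2$ and $|G_2|=1$. In contrast, a balanced subspace with $p\ge3$ and at most one singleton group has no twins and is indecomposable of codimension $p-1\geq 2$. The affine hull of a base polytope is a product of hyperplanes, so these cases are not covered by Refs. 6–7.

## 3 Variable Fixing Algorithm for Balanced Constraints

Let $C$ be a balanced subspace or polytope. By (F2), we may absorb the bounds into the sets $Q_j$, so that $F$ is the balanced polytope (2). For $S\subset G_j$, let $g_j(S)$ and $h_j(S)$ be the minimum and maximum of $x(S)$ over $Q_j$. For a point $\hat x$, define

$$\nabla_j:=\max_{S\subset G_j}[g_j(S)-\hat x(S)],\qquad \Delta_j:=\max_{S\subset G_j}[\hat x(S)-h_j(S)],\qquad \delta_j:=\nabla_j-\Delta_j. \tag{3}$$

Both maxima are nonnegative, since $S=\emptyset$ is allowed. They both vanish iff $\hat x_{G_j}\in Q_j$. When $Q_j$ is a box, they are the total lower and upper bound violations in group $j$.

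**Algorithm 3.1.**

**Step 0. Initialization.** Set $E_1:=\{x:x(G_1)=\dots=x(G_p)\}$ and $k:=1$.

**Step 1. Relaxation.** Find $x^k:=\arg\min\{f(x):x\in E_k\}$.

**Step 2. Violations.** For $\hat x:=x^k$ and the current sets $Q_j$, compute (3), with maximizers $S_j^l$ for $\nabla_j$ and $S_j^u$ for $\Delta_j$.

**Step 3. Stopping test.** If $\nabla_j=\Delta_j=0$ for all $j$, stop.

**Step 4. Fixing.** Form the equations

$$x(S_j^l)=g_j(S_j^l)\ \text{ if }\ \delta_j=\max_m\delta_m,\qquad x(S_j^u)=h_j(S_j^u)\ \text{ if }\ \delta_j=\min_m\delta_m. \tag{4}$$

Add them to $E_k$ to get $E_{k+1}$, and impose them on the corresponding sets $Q_j$.

**Step 5. Loop.** Set $k:=k+1$ and return to Step 1.

In general, Step 2 is a submodular minimization. For boxes, Steps 1 and 2 have closed forms (cf. Section 7.1).

## 4 Convergence of the Algorithm

Let $\hat x$ have equal group totals, let $x\in F$ be minimal for $\hat x$, and put

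$$z:=x-\hat x,\qquad z_j^+:=\sum_{i\in G_j}\max\{z_i,0\},\qquad z_j^-:=\sum_{i\in G_j}\max\{-z_i,0\}.$$

Parts (b) and (c) below use the tight-set argument of Refs. 6–7. Part (d) couples the groups.

**Lemma 4.1.**

(a) $z_j^+\ge\nabla_j$, and equality implies $x(S_j^l)=g_j(S_j^l)$. Likewise $z_j^-\ge\Delta_j$, and equality implies $x(S_j^u)=h_j(S_j^u)$.

(b) If $z_j^+>\nabla_j$, then $x_{G_j}-\epsilon e_i\in Q_j$ for some $i$ with $z_i>0$ and all small $\epsilon>0$. If $z_j^->\Delta_j$, then $x_{G_j}+\epsilon e_{i'}\in Q_j$ for some $i'$ with $z_{i'}<0$ and all small $\epsilon>0$.

(c) No group has both $z_j^+>\nabla_j$ and $z_j^->\Delta_j$.

(d) The point $x$ satisfies (4).

**Proof.** (a) We have $\nabla_j=g_j(S_j^l)-\hat x(S_j^l)\le z(S_j^l)\le z_j^+$, and symmetrically for $\Delta_j$.

(b) Regard $x_{G_j}$ as a point of $\hat Q_j$ on $K:=G_j\cup\{0\}$. For $i'\in K$, let $T_{i'}$ be the smallest tight set containing $i'$. A small amount can be moved from $i$ to $i'$ within $\hat Q_j$ iff $i\in T_{i'}$.

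Let $I^+$ and $I^-$ be the sets of $i\in G_j$ with $z_i>0$ and $z_i<0$. A move from $I^+$ to $I^-$ preserves the group total and stays in $\operatorname{box}(\hat x,x)$. Hence, by minimality, the tight set $T:=\bigcup_{i'\in I^-}T_{i'}$ misses $I^+$.

Suppose that $T_0$ also misses $I^+$. Then $S:=K\setminus(T\cup T_0)\subset G_j$ contains $I^+$, misses $I^-$, and has $x(S)=g_j(S)$. This gives $z_j^+=z(S)\le\nabla_j$. Thus $z_j^+>\nabla_j$ implies that some $i\in I^+$ lies in $T_0$, which is the first claim.

Suppose that $0\notin T$. Then $z_j^-=-z(T)=\hat x(T)-h_j(T)\le\Delta_j$. Thus $z_j^->\Delta_j$ implies $0\in T_{i'}$ for some $i'\in I^-$, which is the second claim.

(c) Otherwise $i\in T_0\subset T_{i'}\subset T$ for some $i\in I^+$, a contradiction.

(d) The number $\theta:=z_m^+-z_m^-$ is the same for all groups $m$. Suppose that $\delta_j$ is maximal and $z_j^+>\nabla_j$. By (a) and (c), $z_j^-=\Delta_j$, so $\theta>\delta_j$. Hence, for every $m$,

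$$z_m^+=\theta+z_m^->\delta_m+\Delta_m=\nabla_m .$$

By (b), we can decrease one variable with $z_i>0$ in every group by the same small amount and remain in $F$. This contradicts minimality. So $z_j^+=\nabla_j$, and (a) applies. The case of minimal $\delta_j$ is symmetric. □

**Theorem 4.1.** Balanced subspaces and balanced polytopes are fixable. For such $C$, Algorithm 3.1 stops with $x^k=x^*$ after at most $n-p+2$ iterations.

**Proof.** Let $\hat x\notin F$ have equal group totals. We claim that one of the equations (4) comes from an inequality that $\hat x$ violates. If $\max_m\delta_m>0$, a maximizing group has $\nabla_j>0$. If $\min_m\delta_m<0$, a minimizing group has $\Delta_j>0$. Otherwise all $\delta_j=0$, so (4) applies on both sides to all groups, and some $\nabla_j$ or $\Delta_j$ is positive. By Lemmas 4.1(d) and 2.1(c), that inequality is safe.

For the algorithm, suppose that the current sets $Q_j$ are g-polymatroids defining the polytope $F\cap E_k$, and that this polytope contains $x^*$. This holds for $k=1$. By Lemma 2.1(a), $x^*$ is minimal for $x^k$ in $F\cap E_k$, so it satisfies (4). Step 4 replaces the sets $Q_j$ by nonempty faces, so the hypothesis persists by (F2).

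At termination, $x^k$ is feasible and minimizes $f$ over $E_k\ni x^*$, so $x^k=x^*$. Otherwise $x^k\notin E_{k+1}$, and the dimension of $E_k$ drops. Finally, $\dim E_1=n-p+1$. □

## 5 Fixable Systems of Equations

### 5.1 Three Obstructions

Consider the following three systems $Mz\ge\eta$, where $\mu>1$.

| | Rows of $Mz$ | $\eta$ | Points minimal for $0$ |
|---|---|---|---|
| $M_1$ | $z_1+z_2,\ \ z_1+\mu z_2$ | $(2,\,1+\mu)$ | $(1+\mu,0),\ (0,2)$ |
| $M_2$ | $z_1+z_2,\ \ z_2+z_3,\ \ z_1+z_2+z_3$ | $(2,2,3)$ | $(2,0,2),\ (0,3,0)$ |
| $M_3$ | $z_1+z_2,\ \ z_2+z_3,\ \ z_3+z_4$ | $(2,3,2)$ | $(0,2,2,0),\ (0,3,0,2),\ (2,0,3,0)$ |

Each listed point is feasible. It is minimal because each of its positive components is the only positive one in some active row. In each system, *every row is inactive at one of the listed points*. Each matrix has full row rank.

A *slice* of $V$ is a subspace $W=\{v\in V:v_J=0\}$ with $J\subset N$. A *coordinate form* on $W$ is a nonzero linear form that is a multiple of some $v\mapsto v_i$. The inequalities of a chosen description of $C$ within $\operatorname{aff}C$ are its *side constraints*.

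**Lemma 5.1.** Let $w\in C$ and $M\in\{M_1,M_2,M_3\}$. Let $z=(z_1,z_2,\dots)$ be a system of linear coordinates on a slice $W$, consisting of coordinate forms. Suppose that:

- each side constraint active at $w$ reads $(Mz(x-w))_\rho\ge0$ on $w+W$ for some row $\rho$;
- the remaining rows of $Mz$ are coordinate forms.

Then $C$ is not fixable.

**Proof.** Set $l_i=u_i=w_i$ for $i\in J$. Impose each remaining row $(Mz(x-w))_\rho\ge0$ as a bound on its variable. These variables are distinct, since no two rows are proportional. Place all other bounds at distance 1 from $w$.

Choose $v\in W$ with $Mz(v)=\eta$, and let $\hat x:=w-\epsilon v$. In the coordinates $\zeta:=z(x-\hat x)$ on $w+W$, the set $F$ lies in $\{\zeta:M\zeta\ge\epsilon\eta\}$. It coincides with that set in a neighborhood of $w$ that does not depend on $\epsilon$.

For small $\epsilon>0$, the listed points multiplied by $\epsilon$ therefore belong to $F$. They are minimal for $\hat x$, because the $z_i$ are coordinate forms and determine the point. The only constraints violated by $\hat x$ are the rows of $M$, and each is inactive at a minimal point. By Lemma 2.1(c), no inequality is safe. □

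**Example 5.1.** Let $C=\{x:x_3=x_1+x_2,\ x_4=x_1+2x_2\}$ and $\hat x=0$, with $x_3\ge2$, $x_4\ge3$ and all other bounds remote. The points $(3,0,3,3)$ and $(0,2,2,4)$ are minimal, so neither violated bound is safe. Thus two equations in four variables can already defeat variable fixing.

### 5.2 Adding One Linear Form

Call a balanced subspace *standard* if $p\ge3$, or $p=2$ and $|G_2|=1$. It has the following slices.

Fix a group $G_j$, put $x_0:=-y$, and let $K\subset G_j\cup\{0\}$ with $|K|\ge2$. Choose a *representative* $i_m\in G_m$ for each $m\ne j$. Set to zero all variables that are neither in $K$ nor representatives. If $0\notin K$, set the representatives to zero as well. The result is a copy of $\{x\in\mathbb R^K:x(K)=0\}$, on which every $x_i$, $i\in K$, is a coordinate form. We call it a *$K$-slice*.

**Lemma 5.2.** Let $\psi$ be a linear form on a standard balanced subspace. Then at least one of the following holds.

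(a) $\psi$ is a multiple of $x(S)$ for a subset $S$ of one group.

(b) Some slice has a system $z$ of coordinate forms such that, for $M=M_1$ or $M=M_2$, $\psi$ is a positive multiple of one row of $Mz$, and the other rows are coordinate forms.

**Proof.** Write $\psi=c^Tx$. On a $K$-slice we have $\psi=\sum_{i\in K}c_ix_i$, where $c_0:=-\sum_{m\ne j}c_{i_m}$.

Suppose that $c_i<c_{i'}<c_{i''}$ for three elements of $G_j\cup\{0\}$. On the corresponding slice, take $z=(x_{i'},x_{i''})$. Then $z_1+z_2=-x_i$ and

$$\psi=(c_{i'}-c_i)(z_1+\mu z_2),\qquad \mu:=\frac{c_{i''}-c_i}{c_{i'}-c_i}>1,$$

so (b) holds. We may thus assume that $c$ takes at most two values on $G_j\cup\{0\}$, for every $j$ and every choice of representatives.

If $c$ is constant on each group, $\psi$ is a multiple of $x(G_1)$. Otherwise, let $c$ take the values $\alpha<\beta$ on $G_j$. Then $c_0\in\{\alpha,\beta\}$ for every choice of representatives. If $c$ is constant on each other group, then $\psi=\sum_{i\in G_j}(c_i-c_0)x_i$, and (a) holds.

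It remains to treat the case where $c$ is also nonconstant on a second group. Then $p\ge3$, since the subspace is standard. Relabel so that $1,2\in G_j$ have $c_1=\alpha$ and $c_2=\beta$, while $3,4$ in the second group have $c_3<c_4$. Keep these four variables and one variable from each further group, and let $\gamma$ be the sum of the coefficients of the latter.

Using 3 or 4 as a representative shows that $-c_3-\gamma=\beta$ and $-c_4-\gamma=\alpha$. On this slice, $x_1+x_2=x_3+x_4=y$, the total $y$ is a coordinate form, and

$$\psi=\alpha x_1+\beta x_2-\beta x_3-\alpha x_4=(\beta-\alpha)(x_2-x_3).$$

For $z=(x_1,x_2,-x_3)$ we get $M_2z=(y,\ x_2-x_3,\ x_4)$, so (b) holds. □

### 5.3 Classification

The next proof is a linear algebra version of the ear decomposition of connected matroids (cf. Ref. 12).

**Lemma 5.3.** Let $C$ be a fixable polyhedron without twins, with $n\ge2$ and $V$ indecomposable. Then $V$ is a standard balanced subspace after scaling the variables.

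**Proof.** Apply Lemma 5.1 at a relative interior point of $C$. It shows that

$(*)$ no slice of $V$ has a coordinate system $z$ such that $z$ and one of $M_1z$, $M_2z$, $M_3z$ consist of coordinate forms.

Property $(*)$ passes to every projection $V_X$. Indeed, extend a basis of the forms $x_i$, $i\in X$, to a basis of all forms on $V$ by adding $x_i$, $i\in J$. Then the slice $\{v_J=0\}$ projects bijectively onto $V_X$.

Since $V\ne\mathbb R^N$, it satisfies a linear relation with minimal support. The projection on this support is a hyperplane with nonzero coefficients in at least three variables. After scaling, it is a standard balanced subspace. Choose a maximal $X$ such that $V_X$ is standard balanced after scaling, and suppose that $X\ne N$.

By indecomposability, $V$ satisfies a relation $\beta^Tx_R=\psi(x_X)$, where $R\subset N\setminus X$ and $\psi\ne0$ on $V_X$. Choose $R$ minimal, and scale so that $\beta=1_R$.

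Let $\Lambda$ be the space of $\beta'\in\mathbb R^R$ such that $\beta'^Tx_R$ is a linear function of $x_X$ on $V$. The vector $1_R$ is a sum of vectors of minimal support in $\Lambda$. One of these yields a nonzero function, so its support is $R$. Hence $\dim\Lambda=1$, and

$$V_{X\cup R}=\{(x_X,x_R):x_X\in V_X,\ x(R)=\psi(x_X)\}.$$

Keeping just one variable of $R$ gives a slice that is a copy of $V_X$, on which $\psi$ is a coordinate form. By $(*)$ and Lemma 5.2, we may rescale $R$ so that $x(R)=x(S)$ with $\emptyset\ne S\subset G_j$. There are three cases.

*Case 1: $S=G_j$.* Then $R$ is a new group, contradicting the maximality of $X$.

*Case 2: $S\ne G_j$ and $p=2$.* Then $j=1$ and $x(R)=x(S)=x(G_2)-x(G_1\setminus S)$. After sign changes, this is a balanced subspace with three groups, again contradicting maximality.

*Case 3: $S\ne G_j$ and $p\ge3$.* As there are no twins, one of $S,R$ has at least two elements, and so does some group other than $G_j$. Keep the following variables, and set the rest to zero:

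- two variables $s,s'$ from one of $S,R$, and one variable $\sigma$ from the other;
- one variable $t$ from $G_j\setminus S$;
- two variables $q,q'$ from a group other than $G_j$;
- one variable from each remaining group.

On this four-dimensional slice, $s+s'=\sigma$ and $\sigma+t=y=q+q'$, and $y$ is a coordinate form. For $z=(s,-\sigma,y,-q)$ we get $M_3z=(-s',t,q')$, contradicting $(*)$.

Hence $X=N$. □

**Theorem 5.1.** A nonempty set $C=\{x:Ax=r\}$ is fixable iff it is a point or is equivalent to a product of balanced subspaces.

**Proof.** Sufficiency follows from Theorem 4.1. For necessity, drop constant variables and twins, shift so that $r=0$, and split $C$ into indecomposable factors. Each factor is fixable. A factor with one variable is $\mathbb R$, which is balanced with $p=1$. Lemma 5.3 covers the others. □

### 5.4 Excluded Minors

The *gem* is the graph formed by a path on four vertices and a fifth vertex adjacent to all four.

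**Corollary 5.1.** A nonempty set $\{x:Ax=r\}$ is fixable iff the column matroid of $A$ has no minor isomorphic to $U_{2,4}$, $M(K_4)$, or the dual of the cycle matroid of the gem.

**Proof.** The matroid $\mathcal M$ of the forms $x_i$ on $\ker A$ is dual to the column matroid, and slicing is contraction in $\mathcal M$. The forms $z$ and $Mz$ together represent $U_{2,4}$, $M(K_4)$ and the cycle matroid of the gem for $M=M_1,M_2,M_3$, respectively. The first two are self-dual.

If $\mathcal M$ has none of these three minors, then $(*)$ holds. The proofs of Lemma 5.3 and Theorem 5.1 then show that the set is a point or is equivalent to a product of balanced subspaces, so it is fixable.

Conversely, the matroid of a balanced subspace is the cycle matroid of $p$ internally disjoint paths with common ends and lengths $|G_j|$. Twins add parallel edges, and constant variables add loops. Direct sums of such matroids form a minor-closed class of graphic matroids, which therefore excludes $U_{2,4}$. In a simple connected member, all triangles share an element. This fails for $K_4$ and for the gem. □

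For instance, the equations of a $3\times3$ transportation problem are not fixable, since $K_{3,3}$ has a $K_4$ minor.

## 6 Fixable Polytopes

Sets $S,T\subset K$ *cross* if $S\cap T$, $S\setminus T$, $T\setminus S$ and $K\setminus(S\cup T)$ are all nonempty. In that case, $\alpha1_K+\beta1_S+\gamma1_T$ has at least three distinct entries whenever $\beta\gamma\ne0$. Hence:

- **(F4)** If $S,T$ cross, every vector in $\operatorname{span}\{1_K,1_S,1_T\}$ with at most two distinct entries lies in $\operatorname{span}\{1_K,1_S\}$ or $\operatorname{span}\{1_K,1_T\}$.

A *ridge* is a face of codimension two.

**Lemma 6.1.** Let $B$ be a polytope spanning a hyperplane $\{x\in\mathbb R^K:x(K)=\text{const}\}$. Suppose that each facet is given by an inequality $x(S)\ge\text{const}$, and that the sets of two facets meeting in a ridge never cross. Then $B$ is a base polytope.

**Proof.** We verify (F3) by induction on $|K|$. The case $|K|\le3$ is clear. For $|K|\ge4$, every edge lies in a facet $\Phi$, say with set $S$.

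The facets of $\Phi$ come from sets $T$ that do not cross $S$. On $\Phi$, both $x(S)$ and $x(K\setminus S)$ are constant. So each such inequality can be written as a lower bound on a sum within $S$ or within $K\setminus S$. Therefore $\Phi=B'\times B''$, where $B'\subset\mathbb R^S$ and $B''\subset\mathbb R^{K\setminus S}$ span their hyperplanes and have facets of the required form. By induction and symmetry, it suffices to check the noncrossing condition for $B'$.

Suppose that facets $\Gamma_1,\Gamma_2$ of $B'$ meet in a ridge of $B'$, and that their sets $T_1,T_2$ cross in $S$. The face $\Omega:=(\Gamma_1\cap\Gamma_2)\times B''$ has codimension three in $B$. The forms constant on $\Omega$ are spanned by $1_S$, $1_{K\setminus S}$, $1_{T_1}$ and $1_{T_2}$.

Let $T$ be the set of any facet of $B$ containing $\Omega$. By (F4), applied in $S$,

$$1_T\in\operatorname{span}\{1_S,1_{K\setminus S},1_{T_\nu}\}\quad\text{for }\nu=1\text{ or }\nu=2 .$$

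So this facet contains the ridge $\Gamma_\nu\times B''$ of $B$. That ridge lies in exactly two facets, $\Phi$ and $\Phi_\nu$, say. Thus $\Omega$ lies only in $\Phi$, $\Phi_1$ and $\Phi_2$.

When a face of codimension three lies in only three facets, any two of them meet in a ridge. But the set of $\Phi_\nu$ meets $S$ in $T_\nu$ or $S\setminus T_\nu$. So the sets of $\Phi_1$ and $\Phi_2$ cross, a contradiction. □

**Lemma 6.2.** A fixable polytope $C$ whose affine hull is a standard balanced subspace is a balanced polytope with the same groups.

**Proof.** Describe $C$ by its facets, and take $w$ in the relative interior of one facet $\psi\ge\text{const}$. By Lemma 5.1, case (b) of Lemma 5.2 is impossible. So every facet inequality bounds a sum $x(S)$ within one group; assign it to that group.

Let $Q_j$ be the projection of $C$ on $G_j$, and let $Y$ be the range of $y$ on $C$. Each $Q_j$ is full-dimensional, and $C$ equals the set (2). Moreover, $Q_j$ is described by the inequalities assigned to group $j$ together with $x(G_j)\in Y$. Indeed, a vector satisfying these can replace the $j$th block of any point of $C$ with the same total. Hence all facets of $\hat Q_j$ have the form $x(S)\ge\text{const}$ with $S\subset K:=G_j\cup\{0\}$.

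Suppose that two facets of $\hat Q_j$ with crossing sets $S,T$ meet in a ridge. Choose $w_{G_j}$ in the relative interior of this ridge. The coordinate $x_0$ is not constant on the ridge: otherwise (F4), applied to $e_0$, would make one of $S$, $T$ or their complements a singleton. So $w(G_j)$ is interior to $Y$.

For $m\ne j$, we can therefore choose $w_{G_m}$ in the interior of $Q_m$ with the same total. Now describe $C$ by the facets of the sets $Q_m$. Only the constraints for $S$ and $T$ are active at $w$.

Pick $i_1\in S\setminus T$, $i_2\in S\cap T$, $i_3\in T\setminus S$ and $i_4\in K\setminus(S\cup T)$. On an $\{i_1,i_2,i_3,i_4\}$-slice, take $z=(x_{i_1},x_{i_2},x_{i_3})$. Then

$$M_2z=(x(S),\ x(T),\ -x_{i_4}),$$

and Lemma 5.1 contradicts fixability. Thus Lemma 6.1 applies to $\hat Q_j$, and $Q_j$ is a g-polymatroid. □

**Theorem 6.1.** A polytope of positive dimension whose affine hull is indecomposable is fixable iff it is equivalent to a balanced polytope.

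**Proof.** Sufficiency follows from Theorem 4.1. For necessity, drop twins, which preserves indecomposability, and shift so that the affine hull contains $0$. If one variable remains, we have an interval, which is balanced with $p=1$. Otherwise apply Lemmas 5.3 and 6.2. □

**Corollary 6.1.** Let $C$ be a polytope with $\operatorname{aff}C=\{x:b^Tx=r\}$, where $n\ge2$ and all $b_i\ne0$. Then $C$ is fixable iff $\{(b_1x_1,\dots,b_nx_n):x\in C\}$ is a base polytope.

**Proof.** Scale and shift so that $\operatorname{aff}C=\{x:x(N)=0\}$. Reversing the sign of $x_n$ gives a standard balanced subspace with $G_1=N\setminus\{n\}$ and $G_2=\{n\}$. The scaled and shifted set is $\hat Q_1$. Apply Lemma 6.2 and Theorem 4.1. □

## 7 Modifications and Relations with Other Methods

### 7.1 Boxes and the Bitran–Hax Rule

When the sets $Q_j$ are boxes, we may take $S_j^l=\{i\in G_j:x_i^k\le l_i\}$ and $S_j^u=\{i\in G_j:x_i^k\ge u_i\}$. On the box, (4) fixes all variables of these sets at their bounds. We may add these individual equations to $E_k$ without affecting the proof of Theorem 4.1.

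Let $I_j$ be the set of unfixed variables of group $j$, and let $q_j:=\sum_{i\in I_j}1/d_i$. Let $y_j$ be the group total when $x_i=a_i/d_i$ for $i\in I_j$. Step 1 becomes

$$y=\frac{\sum_jy_j/q_j}{\sum_j1/q_j},\qquad x_i^k=\frac{a_i}{d_i}+\frac{y-y_j}{q_jd_i},\quad i\in I_j,$$

except that $y=y_j$ if some $I_j$ is empty. Thus an iteration takes $O(n)$ operations.

We may also stop as soon as $\delta_1=\dots=\delta_p$. The projection of $x^k$ on the current box then has equal totals, so it is the only minimal point and equals $x^*$.

For $p=2$, with $G_2$ a single variable fixed at $r$ from the start, we have $\delta_2=0$. We then recover Algorithm 3.1 of Ref. 4 in the scaled variables $b_ix_i$, including its stopping test $\nabla=\Delta$. Equal group totals with one-sided bounds also arise in the proximal map of the mixed $\ell_{1,\infty}$ norm, for which Ref. 13 gives a related active set method.

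### 7.2 Separable Convex Objectives

Algorithm 3.1 remains valid for any finite separable convex $f$, provided that the minima in Step 1 are attained. To see this, take a subgradient $s\in\partial f(x^k)$ normal to $E_k$. Each term of $f(x)-s^Tx$ is minimized at $x_i^k$. So replacing a solution $x\in F\cap E_k$ by a minimal point in $\operatorname{box}(x^k,x)$ does not increase $f$. Hence Step 4 retains at least one solution.

### 7.3 Arbitrary Equations

When no single bound is safe, a short list of candidates still exists.

**Proposition 7.1.** Let $C=\{x:Ax=r\}$ with $\operatorname{rank}A=m\ge1$, and let $\hat x\in C\setminus F$. There is a set of at most $m$ violated bounds such that one of them is active at each minimal point. For every $m$, there are instances in which $m$ bounds are needed.

**Proof.** Let $\bar x$ be the projection of $\hat x$ on $[l,u]$, and let $\sigma_i:=\operatorname{sign}(\bar x_i-\hat x_i)$. If $\bar x\in C$, it is the only minimal point, and any violated bound will do.

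Otherwise, Carathéodory's theorem gives a nonempty set $S$ of at most $m$ violated bounds and numbers $\lambda_i>0$ with

$$A(\bar x-\hat x)=\sum_{i\in S}\lambda_i\sigma_iAe_i .$$

Suppose that none of these bounds is active at $x\in F$. Then $v:=x-\bar x+\sum_{i\in S}\lambda_i\sigma_ie_i$ is nonzero, satisfies $Av=0$, and has the sign pattern of $x-\bar x$. For small $\epsilon>0$, the point $x-\epsilon v$ lies in $F\cap\operatorname{box}(\hat x,x)$, so $x$ is not minimal.

For sharpness, take the equations $x_{i+2}=x_1+i^2x_2$ and the bounds $x_{i+2}\ge2i$ for $i=1,\dots,m$, with $\hat x=0$ and all other bounds remote. The point with $(x_1,x_2)=(i,1/i)$ is minimal, and only the $i$th bound is active there. □

### 7.4 The Remaining Case

Theorems 5.1 and 6.1, together with the product rule of Section 2, cover all affine sets and all products of polytopes with indecomposable affine hulls. They do not cover polytopes whose inequalities link different blocks of the affine hull, such as general full-dimensional polytopes. Theorem 4.1 with $p=1$ gives fixable examples of this kind, but we do not have a classification.
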